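\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Low-Degree Thresholds for Counting Communities\\ at Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

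\begin{abstract}
We find the sharp low-degree threshold for testing whether a planted submatrix or planted dense subgraph consists of $\ell$ or $\ell'$ communities, for every planted fraction $\rho\in(0,1]$. Skeja, Guti\'errez Espinoza, Skerman and Wein located it at signal strength $(\rho\sqrt{en})^{-1}$ when $\rho\to0$ and $\ell,\ell'$ are fixed. We show that in general $e$ is replaced by an explicit Gaussian integral $e_\rho$, which decreases from $e$ to $1$. The threshold persists for up to $o(\rho\sqrt n)$ communities when $|\ell-\ell'|$ is bounded. Below it, we compute the exact limit of the low-degree advantage. At and above it, polynomials of any diverging degree succeed, and so does a test running in nearly cubic time. At constant density the testing threshold is not a transition point for one-community recovery, in contrast to the sparse case.
\end{abstract}

\section{Introduction}
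Many high-dimensional inference problems pass from computationally hard to easy at a precise value of the signal-to-noise ratio. Low-degree polynomials give a rigorous way to locate that value: one proves that every polynomial of moderate degree fails below it and that some polynomial succeeds above it. This approach is well developed for \emph{detection} of a signal against pure noise. It now also gives sharp answers for \emph{recovery} of the signal~\cite{SW22,SW25,FJSW26}.

Less is known about \emph{planted-vs-planted testing}, in which both hypotheses carry a signal. A basic example, due to Rush, Skerman, Wein and Yang~\cite{RSWY23}, is to decide whether a hidden set of about $\rho n$ vertices is divided into $\ell$ or $\ell'$ communities. Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW26} proved the first sharp threshold for this problem, and observed that it equals the threshold for recovering one community. Their lower bound assumes $\rho=o(1)$, their upper bound assumes $n^{-1}\log^7n\ll\rho\ll\log^{-7}n$, and both keep $\ell,\ell'$ fixed. They leave a polynomial-time test open.

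The restriction to small $\rho$ is substantive. When $\rho$ is constant, low-degree polynomials partially recover the hidden set at every constant signal-to-noise ratio, and a test can use this estimate. A sharp lower bound must then account exactly for what can be learned about the set, and still show that its internal structure stays invisible. We prove such a bound, together with a matching efficient test.

\subsection{Main contributions}
In the planted submatrix model $\mathrm{PSM}(n,\ell,\rho,\lambda)$, each vertex $i\in[n]$ is planted independently with probability $\rho$. Each planted vertex joins one of $\ell$ communities uniformly at random. We observe $Y_{ij}=X_{ij}+Z_{ij}$ for $i\le j$. The $Z_{ij}$ are independent standard Gaussians, $X_{ij}=\ell\lambda$ if $i,j$ belong to a common community, and $X_{ij}=0$ otherwise.

We test $\QQ=\mathrm{PSM}(n,\ell,\rho,\lambda)$ against $\PP=\mathrm{PSM}(n,\ell',\rho,\lambda)$, where $\ell\ne\ell'$ are positive integers, $\rho\in(0,1]$ and $\lambda>0$. \emph{All} parameters may depend on $n$. Write
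\[
L=\max\{\ell,\ell'\},\qquad \Delta=|\ell-\ell'|,\qquad s=n\lambda^2\rho^2,\qquad
\Adv_{\le D}(\PP,\QQ)=\sup_{\deg f\le D}\frac{\E_\PP f}{\sqrt{\E_\QQ f^2}}.
\]
For $\xi\sim N(0,1)$, $\rho\in[0,1]$ and $t\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_\rho(t)=\E\left[\frac1{\rho+(1-\rho)e^{\sqrt t\,\xi-t/2}}\right],\qquad e_\rho=\Phi_\rho(1).
\end{equation}
The constant $e_\rho$ decreases continuously and strictly from $e_0=e$ to $e_1=1$. The threshold is
\[
\lambda_*=\big(\rho\sqrt{e_\rho n}\big)^{-1}.
\]

\subsubsection{Results}
We state the results for PSM. Their planted dense subgraph (PDS) versions are in Theorem~\ref{thm:pds}. Strong separation is defined in Section~\ref{sec:criteria}.

\begin{theorem}[Strong testing: PSM]\label{thm:strong}
For each $\eps\in(0,1)$ there is a constant $C_0$, depending only on $\eps$, such that the following hold.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} If $\lambda\le(1-\eps)\lambda_*$ and $D\le(L\lambda)^{-2}/C_0$, then
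\[
\Adv^2_{\le D}(\PP,\QQ)\le\exp(C_0\Delta^2s).
\]
Here $s\le1$, so the advantage is $O(1)$ whenever $\Delta=O(1)$.
\item[(ii)] \emph{(Upper bound).} If $\lambda\ge(1-o(1))\lambda_*$ and $n\rho=\omega(L^2)$, then for every $D\to\infty$ some polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$. There is also a randomized test with vanishing error probabilities that uses $n^{3+o(1)}$ arithmetic operations.
\end{enumerate}
\end{theorem}

The coefficients of the test depend only on the parameters and are treated as precomputed. For $\rho\to0$ and fixed $\ell,\ell'$, Theorem~\ref{thm:strong} contains \cite[Theorem~1.1]{SGSW26}. In that case it also removes the logarithmic conditions, covers the critical point, and lowers the degree from $O(\log n)$ to any $\omega(1)$. For $\rho=1$ it gives the spectral, or Kesten--Stigum, threshold $n^{-1/2}$.

Below $\lambda_*$ we can say exactly how large the advantage is. For $\lambda\le\lambda_*$, the equation
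\begin{equation}\label{eq:fixed}
\gamma=s\,\Phi_\rho(\gamma)
\end{equation}
has a unique solution $\gamma\in(0,1]$, and $\gamma=1$ exactly when $\lambda=\lambda_*$ (Lemma~\ref{lem:Phi}). Put $\kappa_1=1$, $\kappa_k=2k$ for $k\ge2$, and
\[
H(t)=\sum_{k\ge1}\frac{t^k}{\kappa_k}=\frac t2-\frac12\log(1-t),\qquad H_3(t)=\sum_{k\ge3}\frac{t^k}{2k}.
\]

\begin{theorem}[Weak testing: PSM]\label{thm:weak}
Let $\Delta$ be fixed, $\rho\to\rho_0\in[0,1]$ and $s\to s_0\in(0,1/e_{\rho_0})$. Let $\gamma_0\in(0,1)$ solve \eqref{eq:fixed} for $(\rho_0,s_0)$. If $D\to\infty$ and $D=o((L\lambda)^{-2})$, then
\[
\Adv^2_{\le D}(\PP,\QQ)\longrightarrow\exp\big(\Delta^2H(\gamma_0)\big).
\]
Moreover, for each $h<H(\gamma_0)$ there is a polynomial of bounded degree that converges in law to $N(0,1)$ under $\QQ$ and to $N(m,1)$ under $\PP$, with $m^2\ge\Delta^2h$.
\end{theorem}

The same estimates give one criterion that also covers unbounded $\Delta$.

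\begin{corollary}\label{cor:iff}
Suppose $D\to\infty$ and $D=o((L\lambda)^{-2})$. Set $H(\gamma)=\infty$ when $\lambda\ge\lambda_*$. Then some polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$ if and only if $\Delta^2H(\gamma)\to\infty$.
\end{corollary}

\paragraph{Testing versus recovery.}
Equation~\eqref{eq:fixed} is the fixed-point equation of approximate message passing (AMP) for one community. For fixed $\rho$, its smallest solution determines the low-degree recovery error in that model~\cite{MW25,Li26,FJSW26}. For $\rho>0$, the map $t\mapsto t/\Phi_\rho(t)$ has positive derivative on $(0,1]$, so this solution passes through $\gamma=1$ with no singularity. Thus at constant density, testing has a sharp transition at a point where one-community recovery has none. The two transitions merge as $\rho\to0$, because $te^{-t}$ has its maximum at $t=1$.

\subsubsection{Framework and proof ideas}
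We describe a vertex by an indicator of being planted and a centered vector encoding its community. The lower bound rewrites $\E_\PP$ as an expectation under $\QQ$ against a certificate of small norm, in three steps.

First, we expand in the community vectors alone. This writes $\E_\PP$ as a sum over \emph{seeds}, which are multigraphs of minimum degree at least two. In each term the seed vertices are frozen, and all other vertices follow $\QQ$.

Second, we return the frozen vertices to their law under $\QQ$, one at a time. Restoring the indicator through a scalar Gaussian channel creates \emph{blue} edges. Restoring the community vector by Taylor's formula creates \emph{red} edges. New edges freeze new vertices, and the process repeats.

Third, we bound the norm. Blue trees have total weight about $\gamma$. A red path vanishes unless it runs into an extra edge, and it costs about $\gamma$ per step. Extra edges are rare when $D(L\lambda)^2$ is small. The main seeds are unions of cycles, and they contribute $\exp(\Delta^2H(\gamma))$.

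The upper bound counts cycles whose vertices are weighted by tree polynomials. The weights imitate the AMP estimate of the planted set. Graphs of bounded size already give an arbitrarily large separation, which is why no logarithmic factors appear.

\subsection{Related Work}
\paragraph{Planted-vs-planted testing.}
Coarser thresholds were obtained in \cite{RSWY23,KVWX23,CGGV25}. The closest work is \cite{SGSW26}. From it we take the idea of subtracting the two moment sequences component by component, the use of unicyclic statistics, and the reduction to a smaller signal by adding noise. Its authors also suggested color coding~\cite{AYZ95,MWXY24} as a route to an algorithm.

\paragraph{Relation to low-degree recovery.}
Dual certificates for low-degree bounds come from Sohn and Wein~\cite{SW25}. Montanari and Wein~\cite{MW25} proved that AMP is optimal among estimators of constant degree. Li~\cite{Li26} reached growing degree using an auxiliary Gaussian channel tuned to the AMP fixed point. Fu, Jones, Sohn and Wein~\cite{FJSW26} reached degree $o(n)$ using a function-valued certificate expanded over exploration histories. The form of our certificate and its blue edges follow these ideas. Those works concern estimation of a rank-one signal with a fixed prior. What we add is the seed expansion, the red edges, and a norm bound that sums over all seeds and is uniform in $\rho$ and in the rank. Our proofs do not use their theorems.

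\paragraph{Trees and cycles.}
The constant $e$ first arose in message-passing algorithms~\cite{DM15,HWX18}. Expansions of AMP in trees appear in \cite{BLM15,MW25}, and stability of AMP fixed points is a standard heuristic for thresholds~\cite{LKZ17}. Unweighted cycle counts are classical tests against pure noise~\cite{MNS15,Ban18}. In that setting, Moitra and Wein~\cite{MoW23} connect the exact limit of the advantage with the best error rates of efficient tests.

\subsection{Organization}
Section~\ref{sec:framework} introduces certificates and the scalar channel. Section~\ref{sec:psm} proves the results above, and Section~\ref{sec:pds} transfers them to PDS. Three technical lemmas are proved in the appendix.

\section{Low-Degree Framework}\label{sec:framework}
\subsection{Low-Degree Testing Criteria}\label{sec:criteria}
The \emph{separation ratio} of a polynomial $f$ is
\[
(\E_\PP f-\E_\QQ f)^2\big/\max\{\Var_\PP f,\Var_\QQ f\}.
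\]
We say $f$ \emph{strongly separates} $\PP$ and $\QQ$ if this ratio tends to infinity. Using $f-\E_\QQ f$ in the definition of the advantage shows that the ratio is at most $\Adv^2_{\le D}$ when $\deg f\le D$. Hence a bounded advantage excludes strong separation.

\subsection{Notation}
A multi-index $\alpha=(\alpha_{ij})_{i\le j}$ is a multigraph on $[n]$, with loops allowed. It has $|\alpha|$ edges, and $V(\alpha)$ is its set of non-isolated vertices. A loop adds two to the degree. Loops and double edges count as cycles of length one and two. We use the usual notation $\alpha!$, $X^\alpha$ and $\partial^\alpha$, with $\partial_{ji}=\partial_{ij}$. The \emph{excess} is $\ex(\alpha)=|\alpha|-|V(\alpha)|$. The dimension of the cycle space, $\cyc(\alpha)$, is $\ex(\alpha)$ plus the number of components. We write $\He_k$ for the monic Hermite polynomials and $\He_\alpha(Y)=\prod_{i\le j}\He_{\alpha_{ij}}(Y_{ij})$.

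\subsection{Certificates for the degree-$D$ advantage}
Fix vertices $b_1,\dots,b_\ell\in\R^{\ell-1}$ of a regular simplex with $\langle b_a,b_c\rangle=\ell\one\{a=c\}-1$. A uniformly random vertex $w$ satisfies
\begin{equation}\label{eq:iso}
\E w=0,\qquad \E ww^\top=I.
\end{equation}
Let $x_i=(\sigma_i,\sigma_iw_i)$, where the $\sigma_i\sim\mathrm{Ber}(\rho)$ and the uniform vertices $w_i$ are all independent. For any $z=(z_1,\dots,z_n)$ with $z_i=(z_i^0,z_i^\perp)\in\R\times\R^{\ell-1}$, put $X(z)_{ij}=\lambda\langle z_i,z_j\rangle$. Then $X(x)$ has the law of $X$ under $\QQ$. A monomial $X^\alpha$ is nonzero only when each component of $\alpha$ lies in one community. This gives
\begin{equation}\label{eq:moments}
\E_\QQ X^\alpha=\lambda^{|\alpha|}\rho^{|V(\alpha)|}\ell^{\cyc(\alpha)},\qquad\text{and hence}\qquad \E_\QQ X^\alpha\,\E_\QQ X^{\alpha'}\le\E_\QQ X^{\alpha+\alpha'}.
\end{equation}

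\begin{definition}
A \emph{certificate} is a family of functions $(u_\alpha(x))_{|\alpha|\le D}$ such that every polynomial $g$ of degree at most $D$ satisfies
\[
\E_\PP\, g(X)=\sum_{|\alpha|\le D}\E_\QQ\big[u_\alpha(x)\,\partial^\alpha g(X)\big].
\]
\end{definition}

The next lemma is the duality bound of \cite{SW25,SGSW26}, in the function-valued form of \cite{FJSW26}.

\begin{lemma}\label{lem:dual}
In PSM, every certificate satisfies $\Adv_{\le D}^2(\PP,\QQ)\le\sum_\alpha\alpha!\,\E_\QQ u_\alpha^2$.
\end{lemma}
\begin{proof}
Given $f$, let $g(X)=\E_Zf(X+Z)$. Then $\E_\PP f=\E_\PP g(X)$. The Hermite expansion $f(X+Z)=\sum_\alpha\partial^\alpha g(X)\He_\alpha(Z)/\alpha!$ gives $\E_\QQ f^2=\sum_\alpha\E_\QQ(\partial^\alpha g(X))^2/\alpha!$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{The scalar channel}
Let $y=\sqrt t\,\sigma+\xi$, with $\sigma\sim\mathrm{Ber}(\rho)$ independent of $\xi$. The density of $N(\sqrt t,1)$ with respect to the law of $y$ is $r_t(y)=(\rho+(1-\rho)e^{t/2-\sqrt t\,y})^{-1}$. Therefore, for every polynomial $P$ and all $\rho\in[0,1]$,
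\begin{equation}\label{eq:ratio}
\E P(\sqrt t+\xi)=\E[r_t(y)P(y)],\qquad \E\, r_t(y)^2=\E\, r_t(\sqrt t+\xi)=\Phi_\rho(t).
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi_\rho(t)$ is jointly continuous, $\Phi_\rho(0)=1$, and $e_\rho$ is strictly decreasing. For $t>0$ we have $0\le\Phi_\rho'(t)\le\Phi_\rho(t)$, and the second inequality is strict if $\rho>0$. The map $t\mapsto t/\Phi_\rho(t)$ is strictly increasing on $[0,1]$. For $0<s\le1/e_\rho$, equation \eqref{eq:fixed} has a unique solution $\gamma\in(0,1]$. It is continuous in $(\rho,s)$ and satisfies $s\le\gamma\le e_\rho s$.
\end{lemma}
The proof is in Appendix~\ref{app:Phi}. The next identity trades evaluation at $1$ for evaluation at a random $\sigma$.

\begin{lemma}\label{lem:scalar}
Fix $t>0$. Put $a_k(\sigma)=t^{-k/2}\,\E_\xi[r_t(\sqrt t\,\sigma+\xi)\He_k(\xi)]$ and $A_k=\E\,a_k(\sigma)^2$. For every univariate polynomial $G$,
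\[
G(1)=\sum_{k\ge0}\frac{\E[a_k(\sigma)G^{(k)}(\sigma)]}{k!},\qquad\text{and}\qquad \sum_{k\ge0}\frac{A_kt^k}{k!}=\Phi_\rho(t).
\]
\end{lemma}
\begin{proof}
Let $P$ be the polynomial with $\E P(\sqrt t\,v+\xi)=G(v)$ for all $v\in\R$. Gaussian integration by parts gives $\E[P(\sqrt t\,v+\xi)\He_k(\xi)]=t^{-k/2}G^{(k)}(v)$. Both claims now follow from \eqref{eq:ratio} and Parseval's identity in $\xi$, conditionally on $\sigma$.
\end{proof}

\section{Planted Submatrix Model}\label{sec:psm}
\subsection{Strong Testing}
\subsubsection{Lower Bound}
All of our lower bounds follow from one estimate. The weight $e^{\theta|\alpha|}$ and the statement about simple graphs are needed only for PDS.

\begin{proposition}\label{prop:cert}
Let $\eps\in(0,1)$, $0<\tau\le\eps/8$ and $\theta=\eps\tau/25$. There is $c=c(\eps,\tau)>0$ with the following property. If $\lambda\le\lambda_*$, $\gamma\le1-\eps$ and $1\le D\le c(L\lambda)^{-2}$, then some certificate satisfies
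\[
\sum_{|\alpha|\le D}e^{\theta|\alpha|}\alpha!\,\E_\QQ u_\alpha^2\le\exp\Big(\Delta^2\big[H(\gamma e^{2\tau})+\tau\gamma\big]\Big).
\]
If the sum is restricted to simple graphs $\alpha$, then $H$ may be replaced by $H_3$.
\end{proposition}

Throughout the proof, $a_k$ and $A_k$ are those of Lemma~\ref{lem:scalar} with $t=\gamma+\tau$.

\subsubsection*{Reducing to seeds}
Let $\chi_\ell(\alpha)=\E\prod_{i\le j}\langle w_i,w_j\rangle^{\alpha_{ij}}$, and define $\chi_{\ell'}$ in the same way using the simplex with $\ell'$ vertices. Both functions are multiplicative over components. By \eqref{eq:iso}, both vanish if $\alpha$ has a vertex of degree one. A \emph{seed} is a multigraph $\beta$, possibly empty, with no vertex of degree one. Put
\[
\delta(\beta)=\prod_{C\text{ component of }\beta}\big(\chi_{\ell'}(C)-\chi_\ell(C)\big).
\]

\begin{lemma}\label{lem:seed}
Let $z^\beta_i=(1,0)$ for $i\in V(\beta)$ and $z_i^\beta=x_i$ otherwise. For every polynomial $g$,
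\[
\E_\PP\, g(X)=\sum_{\beta\text{ seed}}\frac{\lambda^{|\beta|}\rho^{|V(\beta)|}\delta(\beta)}{\beta!}\,\E_\QQ\,\partial^\beta g\big(X(z^\beta)\big).
\]
\end{lemma}
\begin{proof}
Under both laws, $X_{ij}=\lambda\sigma_i\sigma_j(1+\langle w_i,w_j\rangle)$. Write $\sigma_\alpha=\prod_{i\in V(\alpha)}\sigma_i$. Taylor's formula at $\lambda\sigma\sigma^\top$ gives
\[
\E_\PP[g(X)\mid\sigma]=\sum_\alpha\frac{\lambda^{|\alpha|}\sigma_\alpha\chi_{\ell'}(\alpha)}{\alpha!}\,\partial^\alpha g(\lambda\sigma\sigma^\top).
\]
Write $\chi_{\ell'}=(\chi_{\ell'}-\chi_\ell)+\chi_\ell$ on each component. Then $\chi_{\ell'}(\alpha)=\sum\delta(\beta)\chi_\ell(\beta')$, summed over decompositions $\alpha=\beta+\beta'$ into vertex-disjoint parts. Only seeds $\beta$ contribute. For fixed $\beta$, the sum over $\beta'$ is
\[
\frac{\lambda^{|\beta|}\sigma_\beta\delta(\beta)}{\beta!}\sum_{\beta':\,V(\beta')\cap V(\beta)=\varnothing}\frac{\lambda^{|\beta'|}\sigma_{\beta'}\chi_\ell(\beta')}{\beta'!}\,\partial^{\beta+\beta'}g(\lambda\sigma\sigma^\top).
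\]
The inner sum is the same Taylor expansion for $\partial^\beta g$ under $\QQ$, with $w_i$ replaced by $0$ on $V(\beta)$. Now average over $\sigma$.
\end{proof}

\subsubsection*{Constructing $u$}
We first restore a single frozen vertex.

\begin{lemma}\label{lem:vertex}
Fix $z$ with $z_j=(1,\omega)$, and let $z'$ be obtained by replacing $z_j$ with the random vector $x_j$. Define the constant-coefficient operators
\[
\mathsf B=\lambda\sum_{i\ne j}z_i^0\,\partial_{ji},\qquad
\mathsf R=\lambda\sum_{i\ne j}\langle\omega-x_j^\perp,z_i^\perp\rangle\,\partial_{ji}+\lambda\big(1+|\omega|^2-|x_j|^2\big)\partial_{jj}.
\]
Then every polynomial $g$ satisfies
\[
g(X(z))=\E_{x_j}\sum_{k,k'\ge0}\frac{a_k(\sigma_j)}{k!\,k'!}\,\big(\mathsf B^k\mathsf R^{k'}g\big)(X(z')).
\]
\end{lemma}
\begin{proof}
For $v\in\R$, let $X[v]$ agree with $X(z)$, except that its entry $ji$ is $\lambda(vz_i^0+\langle\omega,z_i^\perp\rangle)$ for each $i\ne j$. The polynomial $G(v)=g(X[v])$ has $G(1)=g(X(z))$ and $G^{(k)}(v)=(\mathsf B^kg)(X[v])$. Apply Lemma~\ref{lem:scalar}. The entries of $X[\sigma_j]-X(z')$ are the coefficients of $\mathsf R$, so Taylor's formula at $X(z')$ finishes the proof.
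\end{proof}

Iterating this lemma produces the following objects. Start from a seed $\beta$. Its vertices are \emph{waiting}, and all others are \emph{untouched}. While some vertex is waiting, take the smallest such vertex $j$ and choose two finite sequences, with repetitions allowed: a \emph{blue list} $B_j$ in $[n]\setminus\{j\}$ and a \emph{red list} $R_j$ in $[n]$. Then $j$ becomes \emph{finished}, and each untouched vertex in either list becomes waiting.

A \emph{history} $h$ consists of the seed and all the lists. Its multigraph $\alpha(h)$ is $\beta$ together with one edge $ji$ for each entry $i$ of $B_j$ or $R_j$. At the end, the finished vertices are exactly $V(\alpha(h))$.

Let $\omega_i=0$ for $i\in V(\beta)$. For the other vertices, let the $\omega_i$ be independent uniform simplex vertices, independent of $x$. Give each list entry a factor:
\begin{equation}\label{eq:factors}
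\begin{cases}
z_i^0 & \text{for an entry $i$ of $B_j$},\\
\langle\omega_j-x_j^\perp,z_i^\perp\rangle & \text{for an entry $i\ne j$ of $R_j$},\\
1+|\omega_j|^2-|x_j|^2 & \text{for an entry $j$ of $R_j$}.
\end{cases}
\end{equation}
Here $z_i=x_i$ if $i$ was finished before $j$, and $z_i=(1,\omega_i)$ otherwise. Let $\Xi_h(x)$ be the expectation over $\omega$ of the product of all these factors. With $\alpha=\alpha(h)$, set
\[
p_h=\frac1{\beta!\prod_j|B_j|!\,|R_j|!},\qquad
\psi_h(x)=\lambda^{|\alpha|}\rho^{|V(\alpha)|}\,\delta(\beta)\,\Xi_h(x)\prod_{j\in V(\alpha)}a_{|B_j|}(\sigma_j).
\]

\begin{lemma}\label{lem:valid}
The functions $u_\alpha=\sum_{h:\,\alpha(h)=\alpha}p_h\psi_h$, for $|\alpha|\le D$, form a certificate.
\end{lemma}
\begin{proof}
We maintain an expression for $\E_\PP g(X)$ as a finite sum over partial histories of terms $\E[J\,\partial^\alpha g(X(z))]$. In each term, $\alpha$ is the current multigraph, $z_i=(1,\omega_i)$ for waiting vertices, and $z_i=x_i$ for all others. The coefficient $J$ depends only on $(x_i,\omega_i)$ for finished $i$ and on $\omega_i$ for waiting $i$. Lemma~\ref{lem:seed} provides the initial expression.

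Consider a term whose smallest waiting vertex is $j$. The variable $x_j$ does not occur in it, so we may apply Lemma~\ref{lem:vertex} to $\partial^\alpha g$, conditionally on all other variables. Expand $\mathsf B^k\mathsf R^{k'}$ as a sum over lists $B_j,R_j$.

If an untouched vertex $i$ occurs in these lists, the new term vanishes unless $\sigma_i=1$. Given $\sigma_i=1$, the vector $x_i$ has the law of $(1,\omega_i)$, and $\omega_i$ has not yet been used. We may therefore replace $x_i$ by $(1,\omega_i)$ and multiply by $\rho$. This restores the stated form, with the factors \eqref{eq:factors}.

Each vertex is processed at most once, and terms with $|\alpha|>D$ vanish. When no vertex is waiting we have $z=x$, and averaging the coefficient over $\omega$ gives $p_h\psi_h$.
\end{proof}

\subsubsection*{Excluding bad terms}
Read the entries of a history in the order of processing, with $B_j$ before $R_j$. The first entry naming a vertex $i\notin V(\beta)$ is \emph{fresh}. Every other entry is \emph{stale}, and $m(h)$ denotes the number of stale entries. The fresh edges form a forest rooted at $V(\beta)$, which defines parents and children. Hence
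\begin{equation}\label{eq:excess}
\ex(\alpha(h))=\ex(\beta)+m(h),\qquad \ex(\beta)\ge0.
\end{equation}
A vertex is \emph{red} if its fresh entry lies in a red list. A \emph{tip} is a red vertex with no red child. A vertex is \emph{marked} if it is an endpoint of a stale edge. Call $h$ \emph{good} if every tip is marked. A good history has at most $2m(h)$ tips.

\begin{lemma}\label{lem:Xi}
If $h$ is not good, then $\Xi_h=0$. If $h$ is good, then $|\Xi_h|\le(256\ell)^{m(h)}$.
\end{lemma}
\begin{proof}
Let $i$ be an unmarked tip with parent $j$. Then $\omega_i$ occurs only in the factor $\langle\omega_j-x_j^\perp,\omega_i\rangle$, which has mean zero. This proves the first claim.

Now let $h$ be good and $m=m(h)$. Call a red vertex \emph{plain} if it is unmarked and has exactly one red child. Suppose $i$ is plain, with parent $j$ and red child $k$. Then $\omega_i$ occurs in exactly two factors, and by \eqref{eq:iso},
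\[
\E_{\omega_i}\big[\langle\omega_j-x_j^\perp,\omega_i\rangle\langle\omega_i-x_i^\perp,\omega_k\rangle\big]=\langle\omega_j-x_j^\perp,\omega_k\rangle.
\]
Average out the plain vertices one at a time. The fresh red factors are thereby reduced to one factor $\langle\omega_j-x_j^\perp,\omega_k\rangle$ for each non-plain red vertex $k$, where $j$ is an ancestor of $k$. There are at most $4m$ such vertices $k$. Indeed, at most $2m$ are marked, and those with two or more red children are no more numerous than the tips.

Inner products among $0,b_1,\dots,b_\ell$ lie in $[-1,\ell-1]$, and $1+|\omega_j|^2$ and $|x_j|^2$ lie in $[0,\ell]$. So each stale factor is at most $\ell$ in absolute value. Fresh blue factors equal $1$. Finally, $\E|\langle b_a,\omega_k\rangle|=2(\ell-1)/\ell\le2$. Hence each remaining red factor has absolute mean at most $4$ over $\omega_k$, whatever the other variables are. Integrating descendants before ancestors gives $|\Xi_h|\le\ell^m4^{4m}$.
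\end{proof}

We need two counting lemmas, proved in Appendices~\ref{app:mult} and~\ref{app:seeds}.

\begin{lemma}\label{lem:mult}
For every $\alpha$ and every $\theta\in(0,1]$,
\[
\alpha!\sum_{h\text{ good}:\ \alpha(h)=\alpha}p_h\le e^{2\theta|\alpha|}\,(16/\theta^3)^{\ex(\alpha)}.
\]
\end{lemma}

\begin{lemma}\label{lem:seeds}
Let $q\in(0,1)$, $K\ge1$ and $\eta^2=2048KD(L\lambda)^2$. Then
\[
\sum_{\beta\text{ seed},\,|\beta|\le D}\frac{\delta(\beta)^2}{\beta!}\Big(\frac qn\Big)^{|V(\beta)|}(K\lambda^2)^{\ex(\beta)}
\le\exp\Big(\Delta^2\Big[H(q)+\sum_{v\ge1}q^v\big(\cosh(\eta v)-1\big)\Big]\Big).
\]
If only simple seeds are included, then $H$ may be replaced by $H_3$.
\end{lemma}

\subsubsection*{Putting it all together}
\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $\Sigma$ be the sum to be bounded, for the certificate of Lemma~\ref{lem:valid}.

\emph{Step 1: A sum over histories.}
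Put $K=16e^{3\theta}/\theta^3$. By Cauchy--Schwarz with weights $p_h$ and Lemmas~\ref{lem:Xi} and~\ref{lem:mult},
\[
\Sigma\le\sum_{h\text{ good},\ |\alpha(h)|\le D}p_h\,e^{3\theta|V(\alpha(h))|}K^{\ex(\alpha(h))}\,\E\psi_h^2.
\]
Lemma~\ref{lem:Xi} and the independence of the $\sigma_j$ give, with $\alpha=\alpha(h)$,
\[
\E\psi_h^2\le\delta(\beta)^2\,(s/n)^{|V(\alpha)|}\lambda^{2\ex(\alpha)}(256L)^{2m(h)}\prod_{j\in V(\alpha)}A_{|B_j|}.
\]
Insert the factor $\theta^{2\#\mathrm{tips}}\theta^{-4m(h)}\ge1$. Choose $c$ so small that $K(256L\lambda)^2\theta^{-4}\le\theta/D$. By \eqref{eq:excess},
\begin{equation}\label{eq:histsum}
\Sigma\le\sum_\beta\frac{\delta(\beta)^2}{\beta!}(K\lambda^2)^{\ex(\beta)}
\sum_{h}\Big(\frac\theta D\Big)^{m(h)}\theta^{2\#\mathrm{tips}}\prod_{j\in V(\alpha(h))}\frac{e^{3\theta}s\,A_{|B_j|}}{n\,|B_j|!\,|R_j|!}.
\end{equation}
The inner sum now runs over all histories with seed $\beta$ and $|\alpha(h)|\le D$.

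\emph{Step 2: A two-type recursion.}
The \emph{shape} of $h$ consists of one ordered tree for each seed vertex. It records the lengths of all lists and which entries are fresh, but no labels outside the seed. Given the shape, each fresh entry has at most $n$ possible labels. Once these are chosen, each stale entry has at most $|V(\alpha(h))|\le D$ possible labels.

Thus the inner sum in \eqref{eq:histsum} is at most $(W/n)^{|V(\beta)|}$, where $W$ is the total weight of finite tree shapes with a non-red root. In a shape, a vertex with lists of lengths $k,k'$ has weight $e^{3\theta}sA_k/(k!\,k'!)$. A stale entry has weight $\theta$, and a tip has the extra weight $\theta^2$.

Let $W_d$ and $W_d'$ be the total weights of shapes of height less than $d$ with a non-red and a red root, respectively. Then $W_0=W_0'=0$. Writing $\Psi(v)=\sum_kA_kv^k/k!$ and summing over the two lists of the root,
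\[
W_{d+1}=e^{4\theta}s\,\Psi(W_d+\theta)\,e^{W_d'},\qquad
W'_{d+1}=e^{4\theta}s\,\Psi(W_d+\theta)\,\big(e^{W_d'}-1+\theta^2\big).
\]

Put $q=\gamma e^{\tau+5\theta}$. We claim that $W_d\le q$ and $W_d'\le\theta$ for all $d$. The number $a=\tau+5\theta=\tau(1+\eps/5)$ is at most $\eps/5$, so
\[
q-\gamma\le(1-\eps)\,a(1+a)\le(1-\eps)(1+\eps/5)^2\tau\le(1-\eps/2)\tau.
\]
Hence $q+\theta\le\gamma+\tau=t$. Also $q\le1-7\eps/8$, so $q(1+2\theta)\le1$. Suppose the claim holds for $d$. Lemmas~\ref{lem:scalar} and~\ref{lem:Phi} give
\[
s\,\Psi(W_d+\theta)\le s\,\Psi(t)=s\,\Phi_\rho(\gamma+\tau)\le e^\tau s\,\Phi_\rho(\gamma)=e^\tau\gamma.
\]
Therefore $W_{d+1}\le q$ and $W'_{d+1}\le q(\theta+2\theta^2)\le\theta$. This proves the claim, and so $W\le q$.

\emph{Step 3: Summing over seeds.}
By Step 2, the right side of \eqref{eq:histsum} is at most the sum in Lemma~\ref{lem:seeds}. Since $q\le\gamma e^{2\tau}\le e^{-3\eps/4}$,
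\[
\sum_{v\ge1}q^v(\cosh(\eta v)-1)\le\gamma e^{2\tau}\sum_{v\ge1}e^{-3\eps(v-1)/4}(\cosh(\eta v)-1).
\]
This is at most $\tau\gamma$ once $c$, and hence $\eta$, is small in terms of $\eps$ and $\tau$. The first assertion follows. The second follows because a simple $\alpha(h)$ has a simple seed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}(i)]
We may assume $D\ge1$. Lemma~\ref{lem:Phi} gives $\gamma\le e_\rho s\le1-\eps$. Apply Lemma~\ref{lem:dual} and Proposition~\ref{prop:cert} with $\tau=\eps/8$. Then use $H(q)\le q/(1-q)$ and $\gamma\le es$.
\end{proof}

\subsubsection{Upper Bound}
\subsubsection*{Unicyclic statistics}
A \emph{pattern} is a connected multigraph $U$ with $|U|=|V(U)|$, so it has exactly one cycle. Define
\[
S_U=n^{-|U|/2}\sum_{\phi:V(U)\to[n]\text{ injective}}\He_{\phi(U)}(Y).
\]
A \emph{gluing} of patterns $U,U'$ is an isomorphism between a connected subgraph of $U$ and one of $U'$, each containing the cycle. It acts on both vertices and edges, and parallel edges are distinguished. Its weight is $s^{a/2}\rho^b$. Here $a$ is the number of unglued edges in the two graphs together, and $b$ is the number of glued pairs of vertices that meet an unglued edge. Let $\Gamma(U,U')$ be the total weight of all gluings.

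\begin{lemma}\label{lem:cumulants}
Suppose $s=O(1)$ and $n\rho=\omega(L^2)$. For fixed patterns the following hold under $\QQ$, and under $\PP$ with $\ell'$ in place of $\ell$.
\begin{enumerate}
\item[(a)] $\E S_U=\ell s^{|U|/2}+o(1)$ and $\Cov(S_U,S_{U'})=\Gamma(U,U')+o(1)$.
\item[(b)] Every joint cumulant of $S_{U_1},\dots,S_{U_N}$ with $N\ge3$ is $o(1)$.
\item[(c)] The sum of $n^{-|U|}\,|\E[\He_{\phi(U)}(Y)\He_{\phi'(U)}(Y)]|$ over all $\phi,\phi'$ with intersecting images is $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\E[\He_\alpha(Y)\mid X]=X^\alpha$, equation \eqref{eq:moments} gives $\E S_U=\ell s^{|U|/2}+O(\ell/n)$.

Consider embeddings $\phi_1,\dots,\phi_N$ of $U_1,\dots,U_N$. Wick's formula expresses the conditional moment $\E[\prod_a\He_{\phi_a(U_a)}(Y)\mid X]$ as a sum over partial matchings of the edges. A matched pair consists of edges from two different embeddings with the same endpoints. A matching contributes $X^M$, where $M$ is the multigraph of unmatched edges.

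Let $G$ consist of $M$ and one edge for each matched pair, so that $\sum_a|U_a|=2|G|-|M|$. Group the choices of embeddings and matching into classes under relabeling of $[n]$. There are $O(1)$ classes. By \eqref{eq:moments}, after normalization a class contributes $1+O(1/n)$ times
\begin{equation}\label{eq:class}
n^{|V(G)|-|G|+|M|/2}\,\E X^M=s^{|M|/2}\,n^{-\ex(G)}\rho^{-\ex(M)}\ell^{\cyc(M)}.
\end{equation}
Suppose $G$ is connected and $k=\ex(G)\ge1$. Then $\cyc(M)\le k+1$ and $\ex(M)\le k$. So \eqref{eq:class} is $O(\ell^{k+1}/(n\rho)^k)=o(1)$.

Suppose instead that $G$ is connected and $\ex(G)=0$. The unique cycle of $G$ is then the cycle of every embedded pattern. An edge of $G$ belongs to at most two patterns, so $N\le2$. When $N=2$, the two patterns intersect in a connected subgraph of $G$ containing the cycle, whose edges are the matched pairs. These classes therefore correspond bijectively to gluings. For such a class, $M$ is a forest with one component for each glued pair of vertices meeting an unglued edge. Thus \eqref{eq:class} equals the weight of the gluing.

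This proves (c). Embeddings with disjoint images give independent variables. The products of means over intersecting pairs sum to $O(\ell^2/n)=o(1)$, and (a) follows.

For (b), expand the cumulant multilinearly. By independence, only tuples of embeddings with connected union contribute. The cumulant of such a tuple is a bounded linear combination of products of moments. Each product is nonnegative and at most the full joint moment, by Wick's formula and the inequality in \eqref{eq:moments}. For $N\ge3$ these joint moments sum to $o(1)$, as shown above.
\end{proof}

\subsubsection*{Choosing the trees}
For rooted trees $T,T'$, a gluing is a root-preserving isomorphism between subtrees containing the roots. Define its weight and $\Gamma(T,T')$ as for patterns, and put $\mu(T)=s^{|T|/2}$. Extend $\mu$ linearly and $\Gamma$ bilinearly to finite real combinations $F$ of rooted trees. Both are polynomials in $\rho$ and $\sqrt s$, so they also make sense at $\rho=0$.

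Attach a copy of $F$ at its root to each vertex of a $k$-cycle. Expanding multilinearly gives a combination of patterns, and we denote its statistic by $S_k(F)$. A gluing of two patterns consists of an isomorphism of their cycles and a gluing of each pair of corresponding trees. The $k$-cycle has $\kappa_k$ automorphisms. Hence Lemma~\ref{lem:cumulants} gives
\begin{equation}\label{eq:Sk}
\begin{aligned}
\E_\PP S_k(F)-\E_\QQ S_k(F)&=(\ell'-\ell)\big(\sqrt s\,\mu(F)\big)^k+o(1),\\
\Cov(S_k(F),S_{k'}(F))&=\one\{k=k'\}\,\kappa_k\,\Gamma(F,F)^k+o(1)\qquad\text{under both laws}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:trees}
Fix $\rho\in[0,1]$ and $0<s\le1/e_\rho$. Call $t>0$ \emph{attainable} if some $F$ has $\Gamma(F,F)=1$ and $\sqrt s\,\mu(F)=\sqrt t$. The supremum $t^*$ of the attainable values is at least $\gamma$.
\end{lemma}
\begin{proof}
The one-vertex tree attains $t=s$. Suppose $F$ attains $t$. Let $F^{[j]}$ be obtained by joining a new root to the roots of $j$ copies of $F$ and expanding multilinearly. Then $\mu(F^{[j]})=t^{j/2}=\E\He_j(\sqrt t+\xi)$.

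A gluing of $F^{[j]}$ and $F^{[k]}$ pairs up some number $i$ of the children of the two roots. Each pair contributes $\Gamma(F,F)=1$, and each unpaired child contributes $\sqrt t$. The root contributes $\rho$ unless $i=j=k$. With $y=\sqrt t\,\sigma+\xi$, this gives
\[
\Gamma(F^{[j]},F^{[k]})=\sum_i\binom ji\binom ki\,i!\;\E(\sqrt t\,\sigma)^{j+k-2i}=\E[\He_j(y)\He_k(y)].
\]
For a polynomial $P=\sum_jc_j\He_j$, put $F'=\sum_jc_jF^{[j]}$. By \eqref{eq:ratio},
\[
\mu(F')=\E[r_t(y)P(y)],\qquad \Gamma(F',F')=\E P(y)^2.
\]
Polynomials are dense in $L^2$ of the law of $y$, which has Gaussian tails. Letting $P\to r_t$ and normalizing $F'$ shows that $t^*\ge s\Phi_\rho(t)$.

If $t^*<\gamma$, continuity would give $t^*/\Phi_\rho(t^*)\ge s=\gamma/\Phi_\rho(\gamma)$. This contradicts Lemma~\ref{lem:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}(ii)]
\emph{Step 1: The critical point.}
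Assume first that $s=(1+o(1))/e_\rho$, and fix $J>0$. For $\rho_0\in[0,1]$, apply Lemma~\ref{lem:trees} at $(\rho_0,1/e_{\rho_0})$, where $\gamma=1$. Since $H_3(1)=\infty$, we can choose $F$, $t$ and $k_0$ such that $F$ attains $t$ and $h=\sum_{k=3}^{k_0}t^k/(2k)>J$. Put
\[
f=\sum_{k=3}^{k_0}\frac{t^{k/2}}{2k}\,S_k(F).
\]
At $(\rho_0,1/e_{\rho_0})$, the leading terms in \eqref{eq:Sk} give a mean gap of $(\ell'-\ell)h$ and a variance of $h$. These terms are continuous in $(\rho,s)$. So for large $n$ the separation ratio exceeds $J$ whenever $(\rho,s)$ lies in a fixed neighborhood of that point.

Finitely many such neighborhoods cover the compact curve $\{(\rho_0,1/e_{\rho_0}):\rho_0\in[0,1]\}$. Hence for all large $n$, one of finitely many combinations of simple patterns has separation ratio above $J$. Now let $J=J_n\to\infty$ slowly enough that the degree stays at most $D$.

\emph{Step 2: Larger signals.}
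In general, put $a=\min\{1,\lambda_*/\lambda\}$ and $\widetilde Y=aY+\sqrt{1-a^2}\,Z'$, with fresh Gaussian noise $Z'$. Under either hypothesis, $\widetilde Y$ follows the same model with signal $a\lambda=(1+o(1))\lambda_*$. Take $f$ from Step 1. The polynomial $\E[f(\widetilde Y)\mid Y]$ has the same means as $f(\widetilde Y)$, and its degree and variances are no larger.

\emph{Step 3: The algorithm.}
The test forms $\widetilde Y$, estimates $f(\widetilde Y)$, and compares the estimate with the midpoint of the two means. We estimate each $S_U$ by color coding. Let $v=|V(U)|$, and draw a uniformly random map $\pi:[n]\to V(U)$. Let $\widehat S_U$ be $v^v$ times the part of $S_U$ coming from maps $\phi$ with $\pi\circ\phi=\mathrm{id}$. Conditionally on the data, this is unbiased.

Such maps are automatically injective. So $\widehat S_U$ can be computed in $O_U(n^3)$ operations: sum out the trees by matrix--vector products, then take the trace of a matrix product around the cycle.

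The events $\pi\circ\phi=\mathrm{id}$ are independent for two embeddings with disjoint images. Lemma~\ref{lem:cumulants}(c) therefore gives $\E(\widehat S_U-S_U)^2=O_U(1)$. Averaging $\lceil\log n\rceil$ independent colorings reduces this to $o(1)$. For fixed $J$, Chebyshev's inequality then gives error $O(1/J)+o(1)$ with $O_J(n^3\log n)$ operations. Let $J\to\infty$ slowly.
\end{proof}

\subsection{Weak Testing}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Lemma~\ref{lem:Phi}, $\gamma\to\gamma_0<1$. Fix $\eps\in(0,1-\gamma_0)$. For each small $\tau$, Proposition~\ref{prop:cert} applies once $n$ is large. Letting $\tau\downarrow0$ after $n\to\infty$ gives $\limsup\Adv_{\le D}^2\le\exp(\Delta^2H(\gamma_0))$.

For the reverse inequality, note that $L^2/(n\rho)=(L\lambda)^2\rho/s\to0$. So Lemma~\ref{lem:cumulants} applies. Given $h<H(\gamma_0)$, use Lemma~\ref{lem:trees} at $(\rho_0,s_0)$ to choose $F$, $t$ and $k_0$ with $\sum_{k\le k_0}t^k/\kappa_k>h$. Let $\mathbf S$ be the vector with coordinates
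\[
\operatorname{sign}(\ell'-\ell)\,\kappa_k^{-1/2}\big(S_k(F)-\E_\QQ S_k(F)\big),\qquad 1\le k\le k_0.
\]
By \eqref{eq:Sk} and Lemma~\ref{lem:cumulants}(b), all moments of $\mathbf S$ converge to those of $N(0,I)$ under $\QQ$. Under $\PP$ they converge to those of $N(\mathbf m,I)$, where $m_k=\Delta\sqrt{t^k/\kappa_k}$. We have $|\mathbf m|^2>\Delta^2h$, so the projection of $\mathbf S$ onto $\mathbf m/|\mathbf m|$ proves the last assertion of the theorem.

For a fixed polynomial $P$, the statistic $P(\mathbf S)$ has bounded degree in $Y$. With $\mathbf g\sim N(0,I)$, it follows that
\[
\liminf\Adv_{\le D}\ge\sup_P\frac{\E P(\mathbf g+\mathbf m)}{\sqrt{\E P(\mathbf g)^2}}=e^{|\mathbf m|^2/2}.
\]
The supremum is the $L^2$ norm of the Gaussian likelihood ratio. Let $h\uparrow H(\gamma_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Suppose $\Delta^2H(\gamma)$ is bounded along a subsequence. Along it, $\gamma$ stays away from $1$ and $\Delta^2\gamma$ is bounded. Proposition~\ref{prop:cert} then bounds the advantage, which excludes strong separation.

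Conversely, suppose $\Delta^2H(\gamma)\to\infty$. It suffices to show that every subsequence has a further subsequence along which the best separation ratio diverges. So we may assume that either $\liminf\lambda/\lambda_*\ge1$ or $\lambda\le(1-\eps)\lambda_*$ for a fixed $\eps>0$.

In the first case, $L\lambda\to0$ gives $L^2=o(n\rho^2)$, and Theorem~\ref{thm:strong}(ii) applies. In the second case $H(\gamma)=O(s)$, so $\Delta^2s\to\infty$. The trace of $Y$ has mean gap $\Delta\lambda\rho n$ and variance at most $n(1+L^2\lambda^2)$. Its separation ratio is thus at least $(1-o(1))\Delta^2s$.
\end{proof}

\section{Planted Dense Subgraph Model}\label{sec:pds}
Let $0<p_0<p_1$ with $p_0+L(p_1-p_0)\le1$. In $\mathrm{PDS}(n,\ell,\rho,p_0,p_1)$, communities are drawn as before. Given the communities, pairs $i<j$ are joined independently. The edge probability is $p_0+\ell(p_1-p_0)$ inside a community and $p_0$ otherwise. Put
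\[
\zeta=(p_0(1-p_0))^{-1/2},\qquad\lambda=\zeta(p_1-p_0),\qquad Y_{ij}=\zeta\big(\one\{ij\text{ is an edge}\}-p_0\big).
\]
With the same matrix $X$ as in PSM, we have $|Y_{ij}|\le\zeta$ and $0\le X_{ij}\le\min\{\zeta,L\lambda\}$, and
\begin{equation}\label{eq:bern}
\E[Y_{ij}\mid X]=X_{ij},\qquad\E[Y_{ij}^2\mid X]=1+(1-2p_0)\zeta X_{ij}.
\end{equation}

\begin{theorem}[Strong and weak testing: PDS]\label{thm:pds}
Let $\QQ$ and $\PP$ be the PDS models with $\ell$ and $\ell'$ communities.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} Theorem~\ref{thm:strong}(i) holds provided that also $p_0\le1-\eps$.
\item[(ii)] \emph{(Upper bound).} Theorem~\ref{thm:strong}(ii) holds provided that also $np_0(1-p_0)=\omega(L^{2/3})$.
\item[(iii)] \emph{(Weak testing).} Theorem~\ref{thm:weak} holds with $H_3$ in place of $H$, provided that also $\limsup p_0<1$ and $np_0=\omega(L^{2/3})$.
\end{enumerate}
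\end{theorem}

For bounded $L$ and $p_0$ bounded away from $1$, the threshold is therefore sharp as soon as $np_0\to\infty$. The upper bound in \cite{SGSW26} requires $np_0=\omega(\log^{14}n)$. We do not claim sharpness at bounded average degree. Our lower bound also excludes $p_0\to1$, a case that \cite{SGSW26} covers when $\rho=o(1)$.

\subsection{Lower Bound}
We may take $f$ multilinear in $(Y_{ij})_{i<j}$. Then $\E_\PP f(Y)=\E_\PP f(X)$, and $\partial^\alpha f=0$ unless $\alpha$ is simple. If $p_0\le1-\eps$, then $(1-2p_0)\zeta\ge-\eps^{-1/2}$. After decreasing $c$ in Proposition~\ref{prop:cert}, equation \eqref{eq:bern} gives
\[
\Var(Y_{ij}\mid X)\ge1-\eps^{-1/2}L\lambda-(L\lambda)^2\ge e^{-\theta}.
\]
Expanding $f$ in the conditionally orthogonal monomials $(Y-X)^\alpha$ yields
\[
\E_\QQ f(Y)^2\ge\sum_{\alpha\text{ simple}}e^{-\theta|\alpha|}\,\E_\QQ\big(\partial^\alpha f(X)\big)^2.
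\]
The definition of a certificate involves only the latent variables, which are the same in both models. Cauchy--Schwarz therefore gives $\Adv_{\le D}^2\le\sum_{\alpha\text{ simple}}e^{\theta|\alpha|}\E_\QQ u_\alpha^2$. Proposition~\ref{prop:cert} now proves (i) and the bound on the $\limsup$ in (iii), exactly as for PSM.

\subsection{Upper Bound}
We verify Lemma~\ref{lem:cumulants} for simple patterns, for which $\He_\alpha(Y)=Y^\alpha$. The means are unchanged. Put $\nu=\zeta/\sqrt n$. The assumption on $p_0$ says that $L\nu^3\to0$.

By \eqref{eq:bern} and $|Y_{ij}|\le\zeta$, for $d\ge1$ we have
\[
\big|\E[Y_{ij}^d\mid X]\big|\le P_d(X_{ij}),\qquad P_d(v):=\one\{d\ge2\}\zeta^{d-2}+\zeta^{d-1}v.
\]
Since $\zeta\ge1$, we have $P_dP_{d'}\le3P_{d+d'}$ on $[0,\zeta]$. Consider $N\ge2$ embedded patterns whose union is a connected simple graph $G$. Let $d_{ij}$ be the number of them that use the edge $ij$. By \eqref{eq:moments}, their joint moment and every product of moments in their joint cumulant are $O(\E\prod_{ij\in G}P_{d_{ij}}(X_{ij}))$.

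Expand this product. Let $M\subseteq G$ be the set of edges at which the term containing $X_{ij}$ is chosen, so $M$ contains every edge with $d_{ij}=1$. Put
\[
a=\sum_{ij\in M}(d_{ij}-1)+\sum_{ij\in G\setminus M}(d_{ij}-2)\ge0.
\]
Then $\sum_{ij}d_{ij}=a+2|G|-|M|$. So the corresponding class contributes at most a constant times $\nu^a$ times \eqref{eq:class}. This is $o(1)$ if $\ex(G)\ge1$.

Suppose $\ex(G)=0$. Then all patterns share the cycle of $G$, which has length at least three, and $\ex(M)\le0$. If $N\ge3$, or if $M$ contains the cycle, then $a\ge3$ and the contribution is $O(L\nu^3)=o(1)$. Otherwise it is $O(\nu^a)$. Thus only classes with $N=2$ and $a=0$ survive. In the exact second moment given by \eqref{eq:bern}, these are the gluings, with the same weights as before. This proves Lemma~\ref{lem:cumulants} for PDS.

The proof of Theorem~\ref{thm:strong}(ii) used only simple patterns. To lower the signal by a given factor, keep each edge indicator with that probability and otherwise resample it from $\mathrm{Ber}(p_0)$. With this change, the same proof gives (ii). The proof of Theorem~\ref{thm:weak}, using only cycles of length $k\ge3$, gives the rest of (iii). \qed

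\appendix
\section{Proof of Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:Phi}}\label{app:Phi}
The integrand in \eqref{eq:Phi} is at most $1+e^{t/2-\sqrt t\,\xi}$, so $\Phi$ is continuous by dominated convergence. Direct calculation gives $\Phi_\rho(0)=1$, $\Phi_0(t)=e^t$ and $\Phi_1(t)=1$. The function $\rho\mapsto e_\rho$ is strictly convex, and Jensen's inequality gives $e_\rho\ge1=e_1$. Hence it is strictly decreasing.

Let $\rho\in(0,1)$ and $\hat\sigma=\E[\sigma\mid y]=\rho\,r_t(y)$. Then $\rho^2\Phi_\rho(t)=\E\hat\sigma^2=\rho-\E\Var(\sigma\mid y)$. For a bounded input $\sigma$ and $y=\sqrt t\,\sigma+\xi$, it is shown in \cite{GWSV11} that
\[
\frac{d}{dt}\,\E\Var(\sigma\mid y)=-\E\big[\Var(\sigma\mid y)^2\big].
\]
Therefore $\rho^2\Phi_\rho'(t)=\E[\hat\sigma^2(1-\hat\sigma)^2]$, which lies in $[0,\E\hat\sigma^2)$. This proves the bounds on $\Phi_\rho'$.

It follows that $(t/\Phi_\rho(t))'\ge(1-t)/\Phi_\rho(t)>0$ on $(0,1)$. So $t/\Phi_\rho(t)$ maps $[0,1]$ increasingly onto $[0,1/e_\rho]$, which gives existence and uniqueness of $\gamma$. Continuity of $\gamma$ follows from uniqueness and compactness. Finally, $1\le\Phi_\rho(\gamma)\le e_\rho$ gives $s\le\gamma\le e_\rho s$. \qed

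\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}
Put $k=\ex(\alpha)$. By \eqref{eq:excess} we may assume $k\ge0$. Distinguish the parallel edges of $\alpha$. An \emph{assignment} gives each edge a role: either it belongs to the seed, or it belongs to the blue or red list of one of its endpoints.

Reordering the lists of a history changes neither the processing order nor whether the history is good. Consider a class of histories that differ only by such reorderings. Let $\beta_j^B$ and $\beta_j^R$ be the multigraphs formed by the two lists of $j$. The sum of $\alpha!\,p_h$ over the class is
\[
\frac{\alpha!}{\beta!\prod_j\beta_j^B!\,\beta_j^R!},
\]
which is the number of assignments producing that class. So it suffices to count the assignments that come from good histories.

For each such assignment, order the edges within each list in any fixed way. This determines which edges are stale. Record:
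\begin{enumerate}
\item the set of stale edges, which has size at most $k$;
\item their roles, for which there are at most $4^k$ choices;
\item the set of tips, a subset of the at most $2k$ marked vertices;
\item the set of red vertices whose parent is not red.
\end{enumerate}
The last set has size at most $2k$, because its members head disjoint red subtrees and each of these contains a tip.

These data determine the assignment. Delete the stale edges, and then repeatedly delete vertices of degree one. What remains is the seed. Each fresh edge belongs to a list of its endpoint nearer the seed. The red vertices are found by walking from each tip toward the seed, stopping at the first member of the fourth set. This fixes the colors of the fresh edges.

Now use $\sum_{i\le j}\binom Ni\le(1+\theta)^N\theta^{-j}$ and $|V(\alpha)|\le|\alpha|$. The number of possible records is at most
\[
e^{\theta|\alpha|}\theta^{-k}\cdot4^k\cdot4^k\cdot e^{\theta|\alpha|}\theta^{-2k}=e^{2\theta|\alpha|}(16/\theta^3)^k,
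\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:seeds}}\label{app:seeds}
The summand is nonnegative and multiplicative over components. So the sum is at most the exponential of the corresponding sum over nonempty connected seeds with at most $D$ edges.

\paragraph{Excess zero.}
Such a seed is a cycle. By \eqref{eq:iso} it has $\chi_\ell=\ell-1$, so $\delta^2=\Delta^2$. The sum of $1/\beta!$ over cycles of length $v$ is at most $n^v/\kappa_v$. These seeds therefore contribute at most $\Delta^2H(q)$, and the simple ones at most $\Delta^2H_3(q)$.

\paragraph{Excess $k\ge1$: the size of $\delta$.}
By \eqref{eq:iso}, suppressing a vertex of degree two changes neither $\chi_\ell$ nor $\chi_{\ell'}$. Suppressing all such vertices leaves a connected multigraph $\beta^\circ$ of excess $k$ and minimum degree at least three. It has at most $3k$ edges. Expanding $\langle w_i,w_j\rangle=\ell\one\{w_i=w_j\}-1$ gives
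\[
\chi_\ell(\beta)=\sum_{M\subseteq\beta^\circ}(-1)^{|\beta^\circ|-|M|}\,\ell^{\cyc(M)},
\]
where $M$ runs over sets of edges. Since $\cyc(M)\le k+1$, the mean value theorem gives
\[
|\delta(\beta)|\le2^{3k}(k+1)L^k\Delta\le\Delta(16L)^k.
\]

\paragraph{Excess $k\ge1$: the number of seeds.}
Fix a set of $v$ vertices, and put $m=v+k\le D$. Read a sequence of $2m$ vertices as $m$ consecutive edges. A multigraph $\beta$ with $j$ loops arises from exactly $m!\,2^{m-j}/\beta!$ sequences. If it is connected, then $j\le k+1\le2k$. Since $d!\ge2(d-2)!$ for $d\ge2$, the number of sequences using each of the $v$ vertices at least twice is
\[
\sum_{\substack{d_1+\dots+d_v=2m\\ d_i\ge2}}\frac{(2m)!}{\prod_id_i!}\le\frac{(2m)!}{2^v}\cdot\frac{v^{2k}}{(2k)!}.
\]
Now use $(2m)!\le4^m(m!)^2$ and $m!\le v!\,D^k$. The sum of $1/\beta!$ over connected seeds with $v$ vertices and excess $k$ is at most
\[
\binom nv\frac{4^k}{m!\,2^m}\cdot\frac{(2m)!}{2^v}\cdot\frac{v^{2k}}{(2k)!}\le n^v(8D)^k\frac{v^{2k}}{(2k)!}.
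\]
Connected seeds of positive excess thus contribute at most
\[
\Delta^2\sum_{v\ge1}q^v\sum_{k\ge1}\frac{(2048KDL^2\lambda^2)^k\,v^{2k}}{(2k)!}=\Delta^2\sum_{v\ge1}q^v\big(\cosh(\eta v)-1\big).
\]
Adding the contribution of the cycles proves the lemma. \qed

\end{document}
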